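\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[top=26mm, bottom=26mm, left=32mm, right=32mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{^{\rm t}}
\newcommand{\vtwo}[2]{\left[\begin{array}{c} #1 \\ #2 \end{array}\right]}
\newcommand{\mtwo}[4]{\left[\begin{array}{cc} #1 & #2 \\ #3 & #4 \end{array}\right]}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{\large A short proof of the error bound for low-rank approximation\\
via randomized sampling}

\vspace{4mm}

\begin{minipage}{118mm}
\textbf{Abstract:} Martinsson's randomized method for factoring structured
matrices rests on the theorem that $k+p$ Gaussian samples capture the column
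space of an $m\times n$ matrix to within $10\sqrt{(k+p)\,n}$ times the best
rank-$k$ error, except with a tiny probability that depends on $p$ alone.
This paper proves the theorem without estimates for singular values or
inverses of random matrices, and without concentration of measure. The squared
error is bounded by a weighted sum of squares of scalar random variables, and
the $p$-th absolute moment of each of these is exactly one. Convexity and
Markov's inequality then give the failure probability $10^{-p}$, even with the
error measured in the Frobenius norm.
\end{minipage}
\end{center}

\section{Introduction}

A standard way to approximate the column space of an $m\times n$ matrix $A$ is
to apply $A$ to $l$ Gaussian random vectors and orthonormalize the results.
Martinsson \cite{M} used this technique to factor ``Hierarchically
Semi-Separable'' (HSS) matrices in linear time. The theorem on which that
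paper is built \cite[Thm.~2.1]{M} is due to Martinsson, Rokhlin, and Tygert
\cite{MRT}. It says that the computed basis $Q$ satisfies
\begin{equation}
\label{eq:main}
\|A - Q\,Q\tp A\| \leq 10\,\sqrt{l\,n}\ \sigma_{k+1},
\end{equation}
except with a probability that is controlled by $p = l-k$, and is below
$10^{-5}$ for $p=8$ and below $10^{-17}$ for $p=20$. Here $\sigma_{k+1}$ is
the least error of any approximation of rank $k$.

Several proofs of such bounds are known. Those we are aware of reduce the
problem to a product $\Omega_{2}\,\Omega_{1}^{\dagger}$ of a Gaussian matrix
and the pseudoinverse of another, and the main work lies in showing that this
product is rarely large. The arguments in \cite{MRT}, \cite[Thm.~10.8]{HMT},
and \cite{Gu} use a bound of Chen and Dongarra \cite{CD} on the least singular
value of $\Omega_{1}$, which comes from the joint density of the eigenvalues
of a Wishart matrix. So do the explicit estimates in the worst-case analysis
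of Witten and Cand\`{e}s \cite{WC}. The mean square error in the Frobenius
norm is easier to handle, see \cite[Thm.~10.5]{HMT} and the recent accounts
\cite{EKN,EW}, but for large $k$ and $n$ it yields only a failure probability
of about $1/(100\,p)$ in (\ref{eq:main}). For small failure probabilities,
the survey \cite{EKN} refers to Halko, Martinsson, and Tropp
\cite[Thm.~10.7]{HMT} and to Tropp and Webber \cite[Thm.~8.1]{TW}.

The proof of \cite[Thm.~10.7]{HMT} is the most elementary route to
(\ref{eq:main}) that we know of, and the closest to ours. After establishing a
deterministic matrix inequality, it writes
$\|\Omega_{1}^{\dagger}\|_{\rm F}^{2}$ as a sum of inverse chi-squared
variables, and obtains a tail bound from estimates of their high moments. It
then conditions on $\Omega_{1}$, applies Gaussian concentration for Lipschitz
functions to $\Omega_{2}$, and adds the two failure probabilities.

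The present paper shows that neither tail bound is needed. Each entry of
$\Omega_{2}\,\Omega_{1}^{\dagger}$ is a quotient of two independent scalars,
and in the moment of order exactly $p$, the contributions of the numerator and
the denominator cancel. For $p \geq 2$, convexity then gives
\begin{equation}
\label{eq:intro}
\bigl(\E\,\|A - Q\,Q\tp A\|_{\rm F}^{p}\bigr)^{1/p}
\leq \sqrt{k+1}\ \Bigl(\sum_{j>k}\sigma_{j}^{2}\Bigr)^{1/2},
\end{equation}
so that (\ref{eq:main}) fails with probability at most $10^{-p}$. The proof
has no parameters to tune and no constants to estimate. The quotients can also
be written down directly, so no pseudoinverse has to be introduced. For $p=2$,
inequality (\ref{eq:intro}) is the mean square bound of \cite{HMT}; we have
not found the general case in the literature.

The proof is in Section \ref{sec:proof}, where Remark \ref{remark:credit}
records which of its ingredients come from earlier work. For completeness,
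Section \ref{sec:HSS} deduces the correctness and the cost of the HSS
algorithm of \cite{M} for matrices of exact HSS rank $k$.

\section{Preliminaries}

This section fixes notation, recalls the basic properties of Gaussian vectors,
and states the theorem to be proved.

\subsection{Notation}
All matrices are real. We write $\|\cdot\|$ for the Euclidean norm and the
operator norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For any matrix
$X$ with $n$ columns and any orthonormal basis $v_{1},\dots,v_{n}$ of
$\RR^{n}$,
$$
\|X\|^{2} \leq \|X\|_{\rm F}^{2} = \sum_{j=1}^{n}\|X\,v_{j}\|^{2}.
$$
The singular values of $A$ are $\sigma_{1} \geq \sigma_{2} \geq \cdots$, with
$\sigma_{j}=0$ for $j > \min(m,n)$. The singular value decomposition provides
an orthonormal basis $v_{1},\dots,v_{n}$ of right singular vectors, for which
the vectors $A\,v_{j}$ are mutually orthogonal and have lengths $\sigma_{j}$.

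\subsection{Gaussian vectors}
\label{sec:gauss}
A number, vector, or matrix is called ``Gaussian'' if its entries are
independent standard normal variables. We use three facts.
\begin{enumerate}
\item[(a)] The inner products of a Gaussian vector with fixed orthonormal
vectors are independent Gaussian numbers.
\item[(b)] Any $d$ or fewer independent Gaussian vectors in $\RR^{d}$ are
almost surely linearly independent.
\item[(c)] By polar coordinates, the length of a Gaussian vector in
$\RR^{p+1}$ has the density $s^{p}\,e^{-s^{2}/2}/c_{p}$ on $(0,\infty)$, where
$c_{p} = \int_{0}^{\infty}s^{p}\,e^{-s^{2}/2}\,ds$.
\end{enumerate}

\subsection{The error bound for randomized sampling}
Our goal is the following result, which is \cite[Thm.~2.1]{M}.

\begin{thm}
\label{thm:main}
Fix an $m\times n$ matrix $A$ and integers $l \geq k \geq 0$, with $l \geq 1$.
Draw an $n\times l$ Gaussian matrix $R$, and let $Q$ be a matrix with
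orthonormal columns whose span contains the columns of $A\,R$. Then
$$
\PP\Bigl(\|A - Q\,Q\tp A\| > 10\,\sqrt{l\,n}\ \sigma_{k+1}\Bigr)
\leq \varphi(l-k)
$$
for a universal decreasing function $\varphi$ with $\varphi(8) < 10^{-5}$ and
$\varphi(20) < 10^{-17}$.
\end{thm}

\section{Proof of the error bound}
\label{sec:proof}

In this section, we prove (\ref{eq:intro}) and deduce Theorem \ref{thm:main}
from it. The idea is to find, for each of the $k$ leading singular vectors, a
combination of the columns of $R$ in which that vector appears and the other
$k-1$ do not. With $A$, $R$, and $Q$ as in Theorem \ref{thm:main}, set
$$
p = l-k,\qquad
\Delta = A - Q\,Q\tp A,\qquad
\rho = \Bigl(\sum_{j>k}\sigma_{j}^{2}\Bigr)^{1/2}.
$$

\begin{thm}
\label{thm:moment}
If $p \geq 2$, then
$\E\,\|\Delta\|_{\rm F}^{p} \leq \bigl(\sqrt{k+1}\ \rho\bigr)^{p}$.
\end{thm}

\begin{proof}
Since $I - Q\,Q\tp$ is an orthogonal projection that annihilates $A\,R$,
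\begin{equation}
\label{eq:two}
\Delta\,R = 0,\qquad\mbox{and}\qquad
\|\Delta\,w\| \leq \|A\,w\|\quad\mbox{for every }w.
\end{equation}
We may assume that $k<n$, since otherwise $R$ almost surely has rank $n$, and
then $\Delta = 0$. Expand $R$ in the right singular vectors of $A$,
$$
R = \sum_{j=1}^{n}v_{j}\,g_{j}\tp,\qquad g_{j} = R\tp v_{j}.
$$
By (a), applied to each column of $R$, the $g_{j}$ are independent Gaussian
vectors in $\RR^{l}$.

\vspace{2mm}

\noindent
\textit{Step 1: Isolating one singular vector.}
For $1 \leq i \leq k$, let $H_{i}$ be the orthogonal complement in $\RR^{l}$
of the $k-1$ vectors $g_{j}$ with $j \leq k$ and $j \neq i$. Write the
orthogonal projection of $g_{i}$ onto $H_{i}$ as $r_{i}\,x_{i}$, where $r_{i}$
is its length and $x_{i}$ is a unit vector. By (b), we almost surely have
$\dim H_{i} = p+1$ and $r_{i}>0$. Since $x_{i} \in H_{i}$ and
$g_{i}\tp x_{i} = r_{i}$,
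$$
\frac{R\,x_{i}}{r_{i}} = v_{i} + \sum_{j>k}z_{ij}\,v_{j},
\qquad\mbox{where}\qquad
z_{ij} = \frac{g_{j}\tp x_{i}}{r_{i}}.
$$
Applying $\Delta$ and using (\ref{eq:two}), we find that
\begin{equation}
\label{eq:column}
\|\Delta\,v_{i}\|^{2}
= \Bigl\|\Delta\sum_{j>k}z_{ij}\,v_{j}\Bigr\|^{2}
\leq \Bigl\|A\sum_{j>k}z_{ij}\,v_{j}\Bigr\|^{2}
= \sum_{j>k}\sigma_{j}^{2}\,z_{ij}^{2}.
\end{equation}
For $j>k$ we have $\|\Delta\,v_{j}\|^{2} \leq \sigma_{j}^{2}$. Setting
$z_{0j}=1$ and summing gives
\begin{equation}
\label{eq:sum}
\|\Delta\|_{\rm F}^{2} \leq \sum_{i=0}^{k}\sum_{j>k}\sigma_{j}^{2}\,z_{ij}^{2}.
\end{equation}

\noindent
\textit{Step 2: The cancellation.}
Let $1 \leq i \leq k < j$. The space $H_{i}$ is independent of $g_{i}$, so by
(a), $r_{i}$ is distributed as the length of a Gaussian vector in $\RR^{p+1}$.
Conditionally on $g_{1},\dots,g_{k}$, the number $g_{j}\tp x_{i}$ is Gaussian,
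again by (a). It is therefore Gaussian and independent of $r_{i}$. Now (c)
gives
\begin{equation}
\label{eq:one}
\E\,|z_{ij}|^{p} = \E\,|g_{j}\tp x_{i}|^{p}\cdot\E\,r_{i}^{-p}
= \frac{c_{p}}{c_{0}}\cdot\frac{c_{0}}{c_{p}} = 1.
\end{equation}
Trivially, $\E\,|z_{0j}|^{p}=1$ as well.

\vspace{2mm}

\noindent
\textit{Step 3: Averaging.}
The coefficients in (\ref{eq:sum}) add up to $W = (k+1)\,\rho^{2}$. If $W=0$,
then $\Delta=0$. Otherwise, the convexity of $s \mapsto s^{p/2}$ gives
$$
\Bigl(\frac{\|\Delta\|_{\rm F}^{2}}{W}\Bigr)^{p/2}
\leq \sum_{i=0}^{k}\sum_{j>k}\frac{\sigma_{j}^{2}}{W}\,|z_{ij}|^{p},
$$
and by (\ref{eq:one}) the right hand side has expectation $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p \geq 2$. Then $\sqrt{k+1}\,\rho \leq \sqrt{l\,n}\,\sigma_{k+1}$, so
Theorem \ref{thm:moment} and Markov's inequality give
$$
\PP\bigl(\|\Delta\| > 10\,\sqrt{l\,n}\ \sigma_{k+1}\bigr)
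\leq \PP\bigl(\|\Delta\|_{\rm F} > 10\,\sqrt{k+1}\ \rho\bigr)
\leq 10^{-p}.
$$
(If $\rho=0$, both probabilities vanish.) Take $\varphi(p) = 10^{-p}$ for
$p \geq 2$, and the trivial values $\varphi(0)=2$, $\varphi(1)=1$. Then
$\varphi(8) = 10^{-8}$ and $\varphi(20) = 10^{-20}$.
\end{proof}

\begin{remark}
\label{remark:credit}
The vectors $x_{i}/r_{i}$ are the columns of $\Omega_{1}^{\dagger}$, where
$\Omega_{1}$ has the rows $g_{1}\tp,\dots,g_{k}\tp$. This classical fact is
also behind the ``negative second moment identity'' of \cite{TV}. Thus
(\ref{eq:sum}) is the Frobenius case of the deterministic bound
\cite[Thm.~9.1]{HMT} (see also \cite{BMD}), derived one column at a time. The
idea of bounding a sum of dependent terms through one high moment is used for
$\|\Omega_{1}^{\dagger}\|_{\rm F}^{2}$ in \cite[App.~A]{HMT}. The variable
$\sqrt{p+1}\,z_{ij}$ has Student's distribution with $p+1$ degrees of freedom,
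whose moments are classical. Our contribution is to apply the moment argument
to the whole error, at the order where (\ref{eq:one}) holds. The longer
arguments of \cite{HMT,WC} give information beyond Theorem \ref{thm:main} that
we do not recover, such as finer bounds in the operator norm and
superexponential decay in $p$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} asks for nothing when $p \in \{0,1\}$, but
(\ref{eq:column}) gives nontrivial bounds there too, if we estimate a norm by
a random test vector as in \cite{Dixon,SST}. We may assume that $1 \leq k < n$
and $\rho>0$. Let $L$ be the span of $v_{1},\dots,v_{k}$, let $\mu$ be the
norm of the restriction of $\Delta$ to $L$, and set $T = 10\sqrt{k}\,\rho$.
Step 1 applies to any orthonormal basis of $L$. Hence each fixed $w \in L$
satisfies $\|\Delta\,w\| \leq \|w\|\,y/r$, where $y \geq 0$ and $r$ are
independent, $\E\,y^{2} = \rho^{2}$, and $r$ has the density in (c). Since
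$c_{0},c_{1} \geq 1$, we have $\PP(r<s) \leq s^{p+1}$.

Now let $w$ be a Gaussian vector in $L$, independent of $R$. Given $R$, we
have $\|\Delta\,w\| \geq \mu\,|\gamma|$, where $\gamma$ is the component of
$w$ along a leading right singular vector of the restriction. Since
$\PP(|\gamma| \geq 1) > 0.3$ and $p+1 \leq 2$,
$$
0.3\ \PP(\mu > T) \leq \PP(\|\Delta\,w\| > T)
\leq \E\,\bigl(\|w\|\,\rho/T\bigr)^{p+1} \leq 10^{-p-1}.
$$
When $\mu \leq T$, we have
$\|\Delta\|^{2} \leq \mu^{2} + \sigma_{k+1}^{2}
\leq (100\,k\,(n-k)+1)\,\sigma_{k+1}^{2} \leq 100\,l\,n\,\sigma_{k+1}^{2}$.
So (\ref{eq:main}) fails with probability at most $10^{-p}/3$, and
$\varphi(p) = 10^{-p}$ is admissible for every $p \geq 0$.
\end{remark}

\section{Application to the computation of HSS factorizations}
\label{sec:HSS}

In this section, we verify the algorithm of \cite[Sec.~3]{M} in the setting in
which it is stated there, namely for blocks of exact rank at most $k$.
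Arithmetic is exact. The algorithm and the reasoning behind it are
Martinsson's; we only arrange the latter as an induction.

\subsection{HSS matrices}
Let $A$ be an $N\times N$ matrix, and let $A(I,J)$ denote the submatrix with
rows $I$ and columns $J$. Each node $\tau$ of a binary tree carries an index
vector $I_{\tau}$, with complement $I_{\tau}^{\rm c}$. The root carries
$[1,\dots,N]$, and a node with children $\alpha$ and $\beta$ carries
$[I_{\alpha},\,I_{\beta}]$. We take $k \geq 1$ and let each leaf carry between
$k$ and $2k$ indices. The matrix has ``HSS rank'' at most $k$ if all blocks
$A(I_{\tau},I_{\tau}^{\rm c})$ and $A\tp(I_{\tau},I_{\tau}^{\rm c})$ have rank
at most $k$.

An ``HSS factorization'' consists of the diagonal blocks
$D_{\tau} = A(I_{\tau},I_{\tau})$ of the leaves, matrices $\hat{U}_{\tau}$ and
$\hat{V}_{\tau}$ with $k$ columns, and $k\times k$ matrices $B_{\alpha\beta}$,
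such that
\begin{equation}
\label{eq:HSS}
A(I_{\alpha},I_{\beta}) = U_{\alpha}\,B_{\alpha\beta}\,V_{\beta}\tp
\qquad\mbox{for all siblings }\alpha,\,\beta.
\end{equation}
Here $U_{\tau} = \hat{U}_{\tau}$ for a leaf,
$U_{\tau} = \mbox{diag}(U_{\alpha},U_{\beta})\,\hat{U}_{\tau}$ for a node with
children $\alpha$ and $\beta$, and $V_{\tau}$ is defined in the same way.

\subsection{The algorithm and its cost}
Suppose that $Y$ has at least $k$ rows and rank at most $k$. Gaussian
elimination then finds a vector $J$ of $k$ row indices and a matrix $X$ with
$Y = X\,Y(J,:)$. We write $[X,J] = \texttt{rows}(Y)$ for such an interpolatory
decomposition. In Algorithm 1, primed quantities refer to $A\tp$.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.96\textwidth}
\begin{tabbing}
\hspace{5mm}\=\hspace{5mm}\=\hspace{62mm}\=\kill
Draw an $N\times(k+10)$ Gaussian matrix $R$, and form $S = A\,R$ and $S' = A\tp R$.\\
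\textbf{loop} over the nodes $\tau$ other than the root, children before parents\\
\>\textbf{if} $\tau$ is a leaf\\
\>\>$D_{\tau} = A(I_{\tau},I_{\tau})$,\quad $K = K' = I_{\tau}$,\quad $G = G' = R(I_{\tau},:)$\\
\>\>$Y = S(I_{\tau},:) - D_{\tau}\,G$\>$Y' = S'(I_{\tau},:) - D_{\tau}\tp\,G'$\\
\>\textbf{else} (with children $\alpha$ and $\beta$)\\
\>\>$B_{\alpha\beta} = A(K_{\alpha},K'_{\beta})$\>$B_{\beta\alpha} = A(K_{\beta},K'_{\alpha})$\\[1mm]
\>\>$K = [K_{\alpha},K_{\beta}]$,\quad $G = \vtwo{R_{\alpha}}{R_{\beta}}$\>
$K' = [K'_{\alpha},K'_{\beta}]$,\quad $G' = \vtwo{R'_{\alpha}}{R'_{\beta}}$\\[1mm]
\>\>$Y = \vtwo{S_{\alpha} - B_{\alpha\beta}\,R_{\beta}}{S_{\beta} - B_{\beta\alpha}\,R_{\alpha}}$\>
$Y' = \vtwo{S'_{\alpha} - B_{\beta\alpha}\tp\,R'_{\beta}}{S'_{\beta} - B_{\alpha\beta}\tp\,R'_{\alpha}}$\\
\>\textbf{end if}\\
\>$[\hat{U}_{\tau},J] = \texttt{rows}(Y)$\>\>$[\hat{V}_{\tau},J'] = \texttt{rows}(Y')$\\
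\>$K_{\tau} = K(J)$,\quad $S_{\tau} = Y(J,:)$\>\>$K'_{\tau} = K'(J')$,\quad $S'_{\tau} = Y'(J',:)$\\
\>$R_{\tau} = \hat{V}_{\tau}\tp\,G$\>\>$R'_{\tau} = \hat{U}_{\tau}\tp\,G'$\\
\textbf{end loop}\\
Form $B_{\alpha\beta}$ and $B_{\beta\alpha}$ as above for the children of the root.
\end{tabbing}
\end{minipage}}

\vspace{2mm}

\textsc{Algorithm 1:} Martinsson's scheme for computing an HSS factorization.
\end{figure}

\begin{thm}
\label{thm:HSS}
If $A$ has HSS rank at most $k$, then with probability one, Algorithm 1
returns an HSS factorization of $A$. It uses $2\,(k+10)$ products of $A$ or
$A\tp$ with a vector, $N\,(k+10)$ Gaussian numbers, at most $3\,N\,k$ entries
of $A$, and $O(N\,k^{2})$ further operations. If $A$ is symmetric, then $k+10$
products and $2\,N\,k$ entries suffice.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:moment}, with $\rho=0$, to each of the finitely many
blocks. Almost surely, every node $\tau$ other than the root has a matrix
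$Z_{\tau}$ with
\begin{equation}
\label{eq:Z}
A(I_{\tau},I_{\tau}^{\rm c})
= A(I_{\tau},I_{\tau}^{\rm c})\,R(I_{\tau}^{\rm c},:)\,Z_{\tau},
\end{equation}
and the same is true for $A\tp$. On this event, we show by induction from the
leaves that
\begin{equation}
\label{eq:inv}
A(I_{\tau},I_{\tau}^{\rm c}) = U_{\tau}\,A(K_{\tau},I_{\tau}^{\rm c}),\quad
S_{\tau} = A(K_{\tau},I_{\tau}^{\rm c})\,R(I_{\tau}^{\rm c},:),\quad
R_{\tau} = V_{\tau}\tp\,R(I_{\tau},:).
\end{equation}
The induction includes the mirror identities, in which $A\tp$ replaces $A$,
the letters $U$ and $V$ are exchanged, and $K_{\tau}$, $S_{\tau}$, $R_{\tau}$
are primed. Their proofs are the same.

Suppose that these identities hold for two siblings $\alpha$ and $\beta$. The
first mirror identity for $\beta$ reads
$A(I_{\beta}^{\rm c},I_{\beta}) = A(I_{\beta}^{\rm c},K'_{\beta})\,V_{\beta}\tp$.
Its rows $K_{\alpha}$ give
\begin{equation}
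\label{eq:sib}
A(K_{\alpha},I_{\beta}) = B_{\alpha\beta}\,V_{\beta}\tp.
\end{equation}
Multiplying (\ref{eq:sib}) on the left by $U_{\alpha}$ gives (\ref{eq:HSS}),
so correctness will follow from (\ref{eq:inv}). Multiplying it on the right by
$R(I_{\beta},:)$ shows that $B_{\alpha\beta}\,R_{\beta}$ is the contribution of
the columns $I_{\beta}$ to $S_{\alpha}$. The algorithm subtracts this
contribution, and likewise with $\alpha$ and $\beta$ exchanged. At their parent
$\tau$ it therefore obtains
$$
Y = A(K,I_{\tau}^{\rm c})\,R(I_{\tau}^{\rm c},:).
$$
At a leaf, this formula is immediate. In either case $Y$ has rank at most $k$,
so $\texttt{rows}(Y)$ is defined, and the second identity in (\ref{eq:inv})
holds. Multiplying $Y = \hat{U}_{\tau}\,Y(J,:)$ by $Z_{\tau}$ and using
(\ref{eq:Z}) gives
$A(K,I_{\tau}^{\rm c}) = \hat{U}_{\tau}\,A(K_{\tau},I_{\tau}^{\rm c})$. For a
leaf this is the first identity. For a parent it becomes the first identity on
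multiplication by $\mbox{diag}(U_{\alpha},U_{\beta})$. The third identity
follows from the recursive definition of $V_{\tau}$.

It remains to count. There are fewer than $2N/k$ nodes, and each takes
$O(k^{3})$ operations. There are fewer sibling pairs than leaves, so we may
charge $b^{2} + 2k^{2}$ entries of $A$ to a leaf with $b$ indices. This is at
most $3kb$ because $k \leq b \leq 2k$, and the total is at most $3Nk$. For
symmetric $A$, the primed and unprimed quantities coincide, and at most
$(3Nk+N)/2 \leq 2Nk$ entries are needed.
\end{proof}

\begin{remark}
Step 3 of the proof of Theorem \ref{thm:moment} uses no independence between
terms. We may therefore first sum (\ref{eq:sum}) over any number of blocks of
arbitrary rank, all sampled with rows of the same matrix $R$. For $p \geq 2$,
their residuals $\Delta_{\tau}$ and optimal errors $\rho_{\tau}$ then satisfy
$\sum_{\tau}\|\Delta_{\tau}\|_{\rm F}^{2} \leq 100\,(k+1)\sum_{\tau}\rho_{\tau}^{2}$
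with probability at least $1-10^{-p}$, however many blocks there are. This
statement concerns exact samples of the blocks. When the ranks are only
approximately $k$, Algorithm 1 also passes interpolation errors from level to
level; that effect is analyzed neither in \cite{M} nor here.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BMD}
C.~Boutsidis, M.~W. Mahoney, and P.~Drineas, \emph{An improved approximation
algorithm for the column subset selection problem}, Proc. 20th ACM--SIAM
Symposium on Discrete Algorithms, 2009, 968--977.

\bibitem{CD}
Z.~Chen and J.~J. Dongarra, \emph{Condition numbers of Gaussian random
matrices}, SIAM J. Matrix Anal. Appl. \textbf{27} (2005), 603--620.

\bibitem{Dixon}
J.~D. Dixon, \emph{Estimating extremal eigenvalues and condition numbers of
matrices}, SIAM J. Numer. Anal. \textbf{20} (1983), 812--814.

\bibitem{EKN}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa, \emph{Randomized algorithms
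in numerical linear algebra for scientific computing}, arXiv:2610.38157, 2026.

\bibitem{EW}
E.~N. Epperly and R.~J. Webber, \emph{Sharp analysis of sketched least squares
and randomized low-rank approximation}, arXiv:2605.19096, 2026.

\bibitem{Gu}
M.~Gu, \emph{Subspace iteration randomization and singular value problems},
SIAM J. Sci. Comput. \textbf{37} (2015), A1139--A1173.

\bibitem{HMT}
N.~Halko, P.~G. Martinsson, and J.~A. Tropp, \emph{Finding structure with
randomness: Probabilistic algorithms for constructing approximate matrix
decompositions}, SIAM Rev. \textbf{53} (2011), 217--288; arXiv:0909.4061.

\bibitem{M}
P.~G. Martinsson, \emph{Rapid factorization of structured matrices via
randomized sampling}, arXiv:0806.2339, 2008.

\bibitem{MRT}
P.~G. Martinsson, V.~Rokhlin, and M.~Tygert, \emph{A randomized algorithm for
the approximation of matrices}, Tech. Report YALEU/DCS/TR-1361, Yale
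University, 2006. See also \emph{A randomized algorithm for the decomposition
of matrices}, Appl. Comput. Harmon. Anal. \textbf{30} (2011), 47--68.

\bibitem{SST}
A.~Sankar, D.~A. Spielman, and S.-H. Teng, \emph{Smoothed analysis of the
condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl.
\textbf{28} (2006), 446--476.

\bibitem{TV}
T.~Tao and V.~Vu, \emph{Random matrices: Universality of ESDs and the circular
law} (with an appendix by M.~Krishnapur), Ann. Probab. \textbf{38} (2010),
2023--2065.

\bibitem{TW}
J.~A. Tropp and R.~J. Webber, \emph{Randomized algorithms for low-rank matrix
approximation: Design, analysis, and applications}, arXiv:2306.12418, 2023.

\bibitem{WC}
R.~Witten and E.~Cand\`{e}s, \emph{Randomized algorithms for low-rank matrix
factorizations: Sharp performance bounds}, Algorithmica \textbf{72} (2015),
264--281.

\end{thebibliography}

\end{document}
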